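# Eigenvector-Greedy Fractional Immunization: Guarantees without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SMART-ALLOC heuristic of Prakash, Adamic, Iwashyna, Tong and Faloutsos lowers the largest eigenvalue of a network by repeatedly giving antidotes to its most central nodes. It rests on a first-order approximation that can be very inaccurate when the spectral gap is small. We ask how many antidotes it needs to match the best allocation of $k$. We assume a strongly connected network, exact eigenvectors, and antidotes that each scale a node's incoming edges by a fixed factor $q\in(0,1)$.

For fixed $q$ and $\varepsilon$, with centralities recomputed after every antidote, we prove that $O(k\log^3k)$ antidotes bring the eigenvalue within a factor $1+\varepsilon$ of the optimum on every weighted directed network. On undirected networks $O(k)$ suffice, while some directed networks force $\Omega(k\log k)$. The upper bounds depend on neither the size of the network nor its spectral gap, and batches of size $r$ multiply them by at most $r$. By contrast, the exact greedy algorithm used to benchmark SMART-ALLOC has no guarantee at any budget, even on a tree.

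## 1 Introduction

If each new antidote goes to whichever hospital is most central at that moment, how many antidotes are wasted? Prakash et al. [13] model infection-control resources as antidotes that weaken the incoming edges of a node. Their problem MIN-CONN asks for the placement of $k$ antidotes that minimizes the largest eigenvalue of the weakened network. They study two algorithms. EXHAUSTIVE tries the next antidote at every node and keeps the best outcome. SMART-ALLOC ranks nodes by the product of their left and right eigenvector entries, and refreshes the ranking after every $r$ antidotes. In their experiments the two give similar results, and SMART-ALLOC is much faster.

SMART-ALLOC was introduced as an approximation to EXHAUSTIVE, but we find that in the worst case it is the better algorithm. When each antidote halves transmission, EXHAUSTIVE stalls forever on a seven-node tree. SMART-ALLOC catches up with the optimum on every strongly connected network, with a polylogarithmic overhead in budget. The overhead is constant on undirected networks and can be logarithmic on directed ones, so the asymmetry of patient transfers stressed in [13] has a provable cost.

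**Table 1.** Worst-case number of antidotes needed to come within a factor $1+\varepsilon$ of the optimum for budget $k$. The utility is $f(x)=q^x$, with $q$ and $\varepsilon$ fixed.

| Algorithm | Undirected | Directed |
|---|---|---|
| EXHAUSTIVE | no number suffices | no number suffices |
| SMART-ALLOC, $r=1$ | $O(k)$ | $O(k\log^3k)$ and $\Omega(k\log k)$ |

We discuss earlier work in §2, and state the problem and the failure of EXHAUSTIVE in §3. The guarantees appear in §4, the lemmas behind them in §5, and the lower bounds in §6. All proofs are in the appendix.

## 2 Related Work

Earlier guarantees concern a surrogate objective or a different algorithm. We know of no earlier worst-case guarantee, in terms of the true eigenvalue, for immunization by recomputed eigenvector centrality.

**Eigenvector heuristics.** The product of left and right eigenvector entries is the dynamical importance of Restrepo, Ott and Hunt [15]. NetShield and its recomputing variant NetShield+ [3] greedily maximize a submodular surrogate for the eigenvalue drop. Avena et al. [1] recently improved their empirical performance using random forests. Saha et al. [16] showed that deleting edges in order of eigenvector score can cost $\Omega(N/T^2)$ times the optimum, for $N$ nodes and target eigenvalue $T$.

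**Algorithms with guarantees.** For deletion in undirected graphs, Saha et al. [16] give bicriteria approximations based on closed walks, with ratios $O(\log N\log d_{\max})$ and $O(\log N)$. With divisible resources, MIN-CONN is convex by Kingman's theorem [7] and can be solved by geometric programming, as in Preciado et al. [14]. Rounding that solution down loses at most a factor $1/q$ in the eigenvalue. We do not claim that SMART-ALLOC beats this method. Our subject is a rule that needs only leading eigenvectors, does not know the final budget, and never takes an antidote back. Delmas, Dronnier and Zitt [4] examine, on specific examples, when optimal vaccination can be built up sequentially.

**Techniques.** Standard rates for greedy coordinate descent [6] need a smoothness constant. Here that constant can blow up as the spectral gap closes. We instead use resolvent potentials with a moving barrier, in the spirit of Batson, Spielman and Srivastava [2]. We also use geometric symmetrization of nonnegative matrices [17], the Markov chain defined by a Perron vector [12], and Perron complements [9]. The directed lower bound resembles the classical bad instances for greedy set cover [5, 8].

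## 3 Problem Formulation and a Negative Result

Let $A$ be the nonnegative adjacency matrix of a strongly connected weighted digraph on $N\ge2$ nodes. Write $\rho(\cdot)$ for the spectral radius and $\lambda_A=\rho(A)$. We use standard Perron–Frobenius theory [10] throughout.

The utility function is $f(x)=q^x$ with $0<q<1$; the experiments in [13] use $q=1/2$. Put $\delta=\ln(1/q)$, and note that $\delta/(1-q)\le1+\delta$. For an allocation $m\in\mathbb R^N_{\ge0}$, define
$$A_m=A\,\mathrm{diag}(q^{m_1},\dots,q^{m_N}),\qquad \lambda(m)=\rho(A_m),\qquad \pi_h=\frac{u_hv_h}{v^Tu},$$
where $u,v$ are the right and left Perron vectors of $A_m$. For real $k>0$, let
$$\mathrm{OPT}(k)=\min\Big\{\lambda(y):\ y\ge0,\ \sum_hy_h=k\Big\}.$$
This benchmark may split antidotes, which only strengthens our upper bounds. Our lower bounds use integral benchmarks.

### 3.1 The catch-up problem

A *round* of SMART-ALLOC computes $\pi$ and then places $r$ antidotes one by one. Each goes to a node maximizing $q^{b_h}\pi_h$, where $b_h$ counts the antidotes that $h$ has received in this round. Ties are broken arbitrarily. Our upper bounds use only the fact that the first antidote of a round goes to a node maximizing $\pi$.

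**Problem 1 (CATCH-UP).** *Let $R(k,\alpha)$ be the least number of rounds after which SMART-ALLOC, started from $m=0$, has $\lambda(m)\le\alpha\,\mathrm{OPT}(k)$. How large can $R(k,\alpha)$ be?*

The number of antidotes spent is $rR(k,\alpha)$.

### 3.2 EXHAUSTIVE may never catch up

**Theorem 1.** *For every $q\in(0,1)$ there is an unweighted tree on which EXHAUSTIVE keeps the eigenvalue above $1$ forever, while the integral optimum tends to $0$ exponentially in $k$. For $q=1/2$ the tree has seven nodes.*

*Proof.* See Appendix A.

The tree has several equally bad regions joined at one node. Treating a single region gains little, so EXHAUSTIVE keeps weakening the connection between them.

## 4 Guarantees for SMART-ALLOC—Overview

### 4.1 Directed networks

**Theorem 2.** *Let $A$ be strongly connected, $k>0$, $0<\varepsilon\le1$, and $\Delta_0=\ln(\lambda_A/\mathrm{OPT}(k))$. For every batch size,*
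$$R(k,1+\varepsilon)=O\!\Big((1+\delta)\,k\,\log^2\!\frac{2+\delta k}{\varepsilon}\,\big(\varepsilon^{-3}+\log(2+\Delta_0)\big)\Big),$$
*with an absolute implied constant. Since $\Delta_0\le\delta k$, this is $O(k\log^3k)$ for fixed $q,\varepsilon$ and $k\ge2$.*

The eigenvalue itself cannot measure progress. When two weakly linked regions are tied, treating one barely changes it. We measure instead how strongly the nodes treated by the optimum are connected to each other by walks.

A random walk that leaves the chosen node and returns to it has a definite chance of meeting those nodes. Because the chosen node is the most central, the walk visits each of them at most once on average. Together these facts imply that one antidote removes a quantifiable amount of connectivity. Return trips can have very different lengths, so we use one potential for each scale.

### 4.2 Undirected networks

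**Theorem 3.** *Let $A$ be symmetric and connected, $k>0$ and $0<\varepsilon\le1$. For every batch size,*
$$R(k,1+\varepsilon)\le 50(1+\delta)\,k/\varepsilon^2 .$$

Here one scale suffices. Moreover, rounds played far above the optimal eigenvalue can be charged to the nodes that the optimum treats heavily.

### 4.3 Two consequences

With no extra budget, SMART-ALLOC achieves a definite fraction of the optimal drop in $\ln\lambda$, up to an additive constant.

**Corollary 1.** *Let $r=1$. After $k\ge1$ antidotes, SMART-ALLOC has $\lambda(m)\le2\lambda_A^{1-\gamma}\,\mathrm{OPT}(k)^{\gamma}$. Here $\gamma=1/(50(1+\delta))$ for symmetric $A$, and $\gamma=\Omega(1/\log^2(2k))$ for general $A$ and fixed $q$.*

The undirected argument also covers full immunization.

**Corollary 2.** *Let $A$ be symmetric and nonnegative, and let $0<\varepsilon\le1$. Suppose that deleting some $k$ nodes leaves spectral radius at most $T$, where $0<T\le\lambda_A$. Repeatedly delete a node with the largest entry in a nonnegative leading eigenvector of the current graph. Then the spectral radius is at most $(1+\varepsilon)T$ after at most $(12k/\varepsilon)\log_{1+\varepsilon}(\lambda_A/T)$ deletions.*

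On loop-free graphs this rule is NetShield+ with batch size one. For simple graphs, unit costs, $T\ge1$ and fixed $\varepsilon$, its overhead is $O(\log d_{\max})$, compared with the $O(\log N)$ of [16].

All four statements are proved in Appendix C.

## 5 Guarantees for SMART-ALLOC—Details

Fix $y$ attaining $\lambda^*=\mathrm{OPT}(k)$. Put $\omega=\delta y$ and $W=\sum_h\omega_h=\delta k$. At a state $m$, write $\lambda=\lambda(m)$ and $\Delta=\ln(\lambda/\lambda^*)$. The *interior* of a walk consists of all its positions except the first and the last.

### 5.1 Excursions from the chosen node

The matrix $P_{gh}=(A_m)_{gh}u_h/(\lambda u_g)$ is stochastic and irreducible, with stationary distribution $\pi$. Let $i$ maximize $\pi$. Run this chain from $X_0=i$ until its first return $X_\tau=i$, and put
$$Z=\sum_{t=1}^{\tau}\omega_{X_t}.$$
Thus $Z$ is the amount of the optimum's protection that the excursion meets.

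**Lemma 1.** *We have $\mathbb E Z\le W$. If $\Delta\ge D>0$, then $\Pr(Z\ge D\tau/2)\ge1-e^{-D/2}$.*

### 5.2 A potential for each scale

Fix a scale $\eta>0$ and a barrier $\mu>0$. Let
$$s_h=e^{-\eta\omega_h},\qquad a_h=1-s_h,\qquad \Lambda=\mathrm{diag}(s).$$
For a state with $\lambda(m)<\mu$, put $C=A_m/\mu$ and
$$\Gamma=\sum_{\ell\ge0}(C\Lambda)^\ell C,\qquad \Phi(m)=\sum_{g,h}a_ga_h\sqrt{\Gamma_{gh}\Gamma_{hg}} .$$
The entry $\Gamma_{gh}$ is a sum over walks from $g$ to $h$ with at least one edge. Each edge contributes its entry of $C$, and each interior position contributes its entry of $s$. The geometric mean makes $\Phi$ invariant under diagonal similarity, so we never need to control how the eigenvectors change between rounds.

**Lemma 2.** *$\Phi$ is non-increasing in every coordinate of $m$, and $0\le\Phi\le\eta W$.*

**Lemma 3.** *If $\lambda(m)<\mu$ and $i$ maximizes $\pi$, then*
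$$\Phi(m)-\Phi(m+e_i)\ \ge\ \frac{1-q}{2}\Big(\mathbb E\big[(\lambda/\mu)^\tau\,\eta Z\,e^{-\eta Z}\big]\Big)^2 .$$

Summing over scales and barriers bounds the time needed to halve $\Delta$.

**Lemma 4.** *Let $0<D\le W$, $c=1-e^{-D/2}$ and $J=\lceil\log_2(4W/(cD))\rceil$. The number of rounds that start with $D\le\Delta<2D$ is at most*
$$\frac{16e^4\,W\,J\,(J+1/D)}{(1-q)\,c^2}.$$

### 5.3 One scale for symmetric matrices

The next lemma also allows $q=0$, meaning the deletion rule of Corollary 2. In that case $A$ need not be connected.

**Lemma 5.** *Let $A$ be symmetric, $0\le q<1$, $\beta>1$ and $\mu>0$. Suppose that deleting a node set $S$ from $A$ leaves spectral radius at most $\mu/\beta$. The number of rounds that start with $\mu<\lambda\le\beta\mu$ is at most*
$$\frac{\beta^2(\beta+1)}{(1-q)(\beta-1)}\,|S| .$$

Lemmas 1–5 are proved in Appendix B.

## 6 Worst-Case Instances

### 6.1 The cost of direction

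Theorem 3 does not extend to directed networks.

**Theorem 4.** *Fix $q\in(0,1)$ and $\alpha>1$, and let $r=1$. For infinitely many $k$ there is a strongly connected digraph with weights in $(0,1]$ on which SMART-ALLOC needs $\Omega(k\log k)$ antidotes to come within a factor $\alpha$ of the best integral allocation of $k$.*

*Proof.* See Appendix D.

The network is a chain of layers of slowly increasing width. Every cycle passes through the last layer, so treating that layer alone is enough. SMART-ALLOC prefers narrower layers and pays for each of them in turn.

### 6.2 The cost of batching

Our bounds on the number of antidotes are linear in $r$. This is necessary up to a factor $\log r$.

**Proposition 1.** *Fix $q\in(0,1)$ and let $r\ge2$. On the star with $r$ leaves, for all sufficiently large $k$, SMART-ALLOC with batch size $r$ needs $\Omega(kr/\log r)$ antidotes to come within a factor $2$ of the best integral allocation of $k$.*

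*Proof.* See Appendix D.

## 7 Conclusion

For exponential utilities on strongly connected networks, SMART-ALLOC needs no spectral gap. With constant batch size, it matches the optimal eigenvalue to any fixed accuracy with constant budget overhead on undirected networks and polylogarithmic overhead on directed ones. EXHAUSTIVE has no such guarantee. These results concern the eigenvalue objective MIN-CONN, not the infection footprint.

Two questions remain open. The directed overhead lies between $\log k$ and $\log^3k$, and we do not know its exact order. We also do not know whether SMART-ALLOC is within a constant factor of the optimal eigenvalue on undirected networks with no extra budget.

## References

[1] L. Avena, A. Gaudillière, I. Gurewitsch, A. Randriamandroso, and A. Troiani. Network node immunization: improving Netshield algorithm through random rooted forests. arXiv:2606.04131, 2026.

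[2] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

[3] C. Chen, H. Tong, B. A. Prakash, C. E. Tsourakakis, T. Eliassi-Rad, C. Faloutsos, and D. H. Chau. Node immunization on large graphs: theory and algorithms. *IEEE TKDE*, 28, 2016.

[4] J.-F. Delmas, D. Dronnier, and P.-A. Zitt. Optimal vaccination: various (counter) intuitive examples. arXiv:2112.08756, 2021.

[5] D. S. Johnson. Approximation algorithms for combinatorial problems. *J. Comput. Syst. Sci.*, 9, 1974.

[6] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636, 2016.

[7] J. F. C. Kingman. A convexity property of positive matrices. *Quart. J. Math.*, 12, 1961.

[8] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Math.*, 13, 1975.

[9] C. D. Meyer. Uncoupling the Perron eigenvector problem. *Linear Algebra Appl.*, 114/115, 1989.

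[10] C. D. Meyer. *Matrix Analysis and Applied Linear Algebra*. SIAM, 2000.

[11] J. R. Norris. *Markov Chains*. Cambridge University Press, 1997.

[12] W. Parry. Intrinsic Markov chains. *Trans. Amer. Math. Soc.*, 112, 1964.

[13] B. A. Prakash, L. Adamic, T. Iwashyna, H. Tong, and C. Faloutsos. Fractional immunization in networks. In *SDM*, 2013.

[14] V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, and G. Pappas. Optimal resource allocation for network protection against spreading processes. arXiv:1309.6270, 2013.

[15] J. G. Restrepo, E. Ott, and B. R. Hunt. Characterizing the dynamical importance of network nodes and links. *Phys. Rev. Lett.*, 97, 2006.

[16] S. Saha, A. Adiga, B. A. Prakash, and A. K. S. Vullikanti. Approximation algorithms for reducing the spectral radius to control epidemic spread. In *SDM*, 2015. arXiv:1501.06614.

[17] A. J. Schwenk. Tight bounds on the spectral radius of asymmetric nonnegative matrices. *Linear Algebra Appl.*, 75, 1986.

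# Appendix

For symmetric $A$ we use the symmetric matrix
$$M(m)_{gh}=q^{m_g/2}A_{gh}\,q^{m_h/2}.$$
It is similar to $A_m$, and $\pi_h$ is proportional to $z_h^2$, where $z$ is its Perron vector.

## A Proof from Section 3

**Proof of Theorem 1.** Take an integer $d>1/(1-q)$, and attach $d$ paths of two edges each to a common center. For $q=1/2$, take $d=3$.

Suppose the center holds $t$ antidotes and no other node holds any. The eigenvector equations of $M$ are
$$\lambda z_{\rm leaf}=z_{\rm mid},\qquad \lambda z_{\rm mid}=z_{\rm leaf}+q^{t/2}z_{\rm center},\qquad \lambda z_{\rm center}=dq^{t/2}z_{\rm mid},$$
so $\lambda^2=1+dq^t$. One more antidote at the center gives $\lambda^2=1+dq^{t+1}$. An antidote anywhere else leaves $d-1$ paths intact, so it gives $\lambda^2\ge1+(d-1)q^t$. This is strictly larger, because $d-1>dq$. Hence EXHAUSTIVE always chooses the center, and $\lambda>1$ forever.

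Giving $\lfloor k/d\rfloor$ antidotes to each middle node multiplies all of $M(0)$ by $q^{\lfloor k/d\rfloor/2}$. □

## B Proofs from Section 5

An *excursion* is a walk from $i$ to $i$ with at least one edge and no interior visit to $i$. The ratios of entries of $u$ telescope along it. Its probability under $P$ is therefore the product of the entries of $A_m/\lambda$ on its edges.

The expected number of visits to $h$ among $X_1,\dots,X_\tau$ is $\pi_h/\pi_i$ [11, §1.7]. By the choice of $i$,
$$\mathbb E\,\#\{1\le t\le\tau:X_t=h\}\le1\quad\text{for every }h.\tag{1}$$

**Proof of Lemma 1.** The first claim follows from (1).

The matrix $B=A_{m+y}/\lambda^*$ has $\rho(B)\le1$, since $m\ge0$. Conjugating $B$ by the diagonal matrix of its Perron vector makes it substochastic and preserves the weight of every excursion. So the total $B$-weight of all excursions is at most $1$. The $B$-weight of an excursion is its probability times $e^{\Delta\tau-Z}$. Hence
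$$\mathbb E\,e^{\Delta\tau-Z}\le1 .$$
If $Z<D\tau/2$, then $\Delta\tau-Z>D/2$. By Markov's inequality this has probability at most $e^{-D/2}$. □

**Proof of Lemma 2.** The series for $\Gamma$ converges because $\rho(C\Lambda)\le\lambda/\mu<1$. Its entries are nonnegative and non-increasing in $m$, so the same holds for $\Phi$.

Since $Cu\le u$,
$$\Gamma(I-\Lambda)u=\sum_{\ell\ge0}(C\Lambda)^\ell(Cu-C\Lambda u)\le\sum_{\ell\ge0}(C\Lambda)^\ell(u-C\Lambda u)=u .$$
That is, $\sum_h\Gamma_{gh}a_hu_h/u_g\le1$ for every $g$. By the AM–GM inequality,
$$\sqrt{\Gamma_{gh}\Gamma_{hg}}\le\tfrac12\Big(\Gamma_{gh}\frac{u_h}{u_g}+\Gamma_{hg}\frac{u_g}{u_h}\Big).$$
Multiplying by $a_ga_h$ and summing gives $\Phi\le\sum_ga_g\le\eta W$. □

**Proof of Lemma 3.** Let $H_{gh}$ be the part of $\Gamma_{gh}$ that comes from walks with no interior visit to $i$. For $h\ne i$, put $w_h=\sqrt{H_{ih}H_{hi}}$, and let $x=\sum_{h\ne i}a_hw_h$. Write $\Gamma'$ for the matrix $\Gamma$ at $m+e_i$.

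*Step 1: the drop in terms of $x$.* Let $g,h\ne i$. The walks from $g$ to $h$ with exactly one interior visit to $i$ have total weight $H_{gi}s_iH_{ih}$, and the antidote multiplies each by $q$. No walk gains weight, so
$$\Gamma_{gh}\ge\Gamma'_{gh}+(1-q)s_iH_{gi}H_{ih}.$$
The same holds with $g$ and $h$ exchanged. Cauchy–Schwarz then gives
$$\sqrt{\Gamma_{gh}\Gamma_{hg}}\ge\sqrt{\Gamma'_{gh}\Gamma'_{hg}}+(1-q)s_iw_gw_h .$$
Also $\Gamma_{ii}\ge\Gamma'_{ii}+(1-q)H_{ii}$, because every excursion enters $i$ once. The remaining terms of $\Phi$ do not increase. Therefore
$$\Phi(m)-\Phi(m+e_i)\ge(1-q)\big(s_ix^2+a_i^2H_{ii}\big)\ge\frac{1-q}{2}\Big(\sqrt{s_i}\,x+a_i\sqrt{H_{ii}}\Big)^2.\tag{2}$$

*Step 2: the greedy choice.* A walk counted by $H_{ih}$ followed by one counted by $H_{hi}$ is an excursion with one marked visit to $h$, and this correspondence is a bijection. Thus
$$w_h^2=\mathbb E\Big[(\lambda/\mu)^\tau\sum_{\substack{1\le t<\tau\\X_t=h}}\ \prod_{\substack{1\le t'<\tau\\t'\ne t}}s_{X_{t'}}\Big],\qquad H_{ii}=\mathbb E\Big[(\lambda/\mu)^\tau\prod_{1\le t<\tau}s_{X_t}\Big].$$
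By (1) we have $w_h\le1$, and clearly $H_{ii}\le1$ and $s_i\le1$. Hence
$$\begin{aligned}
\sqrt{s_i}\,x+a_i\sqrt{H_{ii}}
&\ge s_i\sum_{h\ne i}a_hw_h^2+a_iH_{ii}\\
&=\mathbb E\Big[(\lambda/\mu)^\tau e^{-\eta Z}\sum_{t=1}^\tau \frac{a_{X_t}}{s_{X_t}}\Big]\\
&\ge\mathbb E\big[(\lambda/\mu)^\tau e^{-\eta Z}\,\eta Z\big].
\end{aligned}$$
The last line uses $a_h/s_h=e^{\eta\omega_h}-1\ge\eta\omega_h$. Substitute this into (2). □

**Proof of Lemma 4.** Let $\eta_j=2^{1-j}/D$ for $1\le j\le J$. For each round that starts with $D\le\Delta<2D$, take the excursion from its first chosen node and define
$$p_j=\Pr\big(Z\ge D\tau/2\ \text{ and }\ \tfrac12\le\eta_jZ<1\big).$$
The second conditions partition the range $D/2\le Z<2^{J-1}D$, and $2^{J-1}D\ge2W/c$. Lemma 1 gives $\Pr(Z\ge D\tau/2)\ge c$ and, by Markov's inequality, $\Pr(Z\ge2W/c)\le c/2$. So every such round satisfies
$$\sum_jp_j\ge\frac c2,\qquad\text{and hence}\qquad\sum_jp_j^2\ge\frac{c^2}{4J}.\tag{3}$$

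Fix $j$ and write $\eta=\eta_j$. Cover the range $D\le\Delta<2D$ by $\lceil2/\eta\rceil$ disjoint windows of the form
$$\mu e^{-\eta D/2}\le\lambda<\mu .$$
In each window use the potential with parameters $\eta$ and $\mu$. For a round starting in the window, on the event defining $p_j$,
$$(\lambda/\mu)^\tau\eta Ze^{-\eta Z}\ge e^{-\eta D\tau/2}\,\eta Ze^{-\eta Z}\ge\eta Ze^{-2\eta Z}\ge e^{-2}.$$
By Lemma 3, the first antidote of the round lowers $\Phi$ by at least $(1-q)e^{-4}p_j^2/2$. By Lemma 2, the other antidotes do not raise $\Phi$, and the drops within one window total at most $\eta W$. Summing over windows,
$$\sum_{\text{rounds}}p_j^2\le\frac{2e^4}{1-q}\,\eta_jW\Big\lceil\frac2{\eta_j}\Big\rceil\le\frac{2e^4W(2+\eta_j)}{1-q}.$$
Since $\sum_j\eta_j\le2/D$,
$$\sum_{\text{rounds}}\ \sum_jp_j^2\le\frac{4e^4W(J+1/D)}{1-q}.$$
Comparing with (3) proves the lemma. □

**Proof of Lemma 5.** Write $M=M(m)$. For $q=0$, this is $A$ with the rows and columns of deleted nodes set to zero. Let $U$ be the complement of $S$. Then $\rho(M_{UU})\le\mu/\beta$ at all times.

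For $\nu\ge\mu$, let $K^\nu_{gh}$ be the total weight, under $M/\nu$, of the walks from $g$ to $h$ that have at least one edge and whose interior lies in $U$. The matrix $K^\nu$ is finite and symmetric. Put $K=K^\mu$ and $b=M_{US}\mathbf 1$, and define
$$\Psi(m)=\sum_{g,h\in S}K_{gh}=\frac1\mu\Big(\mathbf 1^TM_{SS}\mathbf 1+b^T(\mu I-M_{UU})^{-1}b\Big).$$
This potential is nonnegative and non-increasing in $m$.

*Upper bound.* If $\lambda\le\beta\mu$, then $\beta\mu I-M$ is positive semidefinite. So is its Schur complement on $S$, which gives
$$\mathbf 1^TM_{SS}\mathbf 1+b^T(\beta\mu I-M_{UU})^{-1}b\le\beta\mu|S| .$$
Every eigenvalue $\xi$ of $M_{UU}$ is at most $\mu/\beta$, so $(\beta\mu-\xi)/(\mu-\xi)\le\beta+1$. Since $\mathbf 1^TM_{SS}\mathbf 1\ge0$, it follows that
$$\Psi\le\beta(\beta+1)|S|.\tag{4}$$

*Drop in one round.* Suppose $\lambda>\mu$. Scale the leading eigenvector $z\ge0$ so that the chosen node $i$ has $z_i=\max_hz_h=1$. Repeatedly substituting $z=Mz/\lambda$ at the nodes of $U$ gives $z_i=\sum_{h\in S}K^\lambda_{ih}z_h$. The remainder vanishes because $\rho(M_{UU})<\lambda$. Since $K\ge K^\lambda$ entrywise,
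$$\sigma:=\sum_{h\in S}K_{ih}\ge1 .$$

If $i\in S$, the antidote multiplies $K_{ii}$ by at most $q$. It multiplies $K_{ih}$ and $K_{hi}$, for $h\ne i$, by at most $\sqrt q$. As $2(1-\sqrt q)\ge1-q$, the potential drops by at least $(1-q)\sigma\ge1-q$.

If $i\in U$, let $G=\big((I-M_{UU}/\mu)^{-1}\big)_{ii}$, so that $G\le\beta/(\beta-1)$. The walks counted by $K_{gi}$, for $g\in S$, that reach $i$ only at their last step have total weight $K_{gi}/G$. Splitting at the first visit to $i$, the walks counted by $\Psi$ that pass through $i$ have total weight
$$\sum_{g,h\in S}\frac{K_{gi}K_{ih}}{G}=\frac{\sigma^2}{G}.$$
The antidote multiplies each of them by at most $q$.

In both cases $\Psi$ drops by at least $(1-q)(\beta-1)/\beta$. Together with (4), this proves the lemma. □

## C Proofs from Section 4

**Proof of Theorem 2.** Since $A_y\ge q^kA$ entrywise, $\Delta_0\le W$. Apply Lemma 4 for each $D=2^l\ln(1+\varepsilon)$ with $l\ge0$ and $D\le\Delta_0$. These ranges cover all rounds that start with $\lambda>(1+\varepsilon)\lambda^*$.

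For each such $D$ we have $D\ge\varepsilon/2$ and $c\ge\min(D,1)/3$. Hence $J=O(L)$, where $L=\log((2+W)/\varepsilon)$. Also $W/(1-q)\le(1+\delta)k$.

A value $D<1$ contributes $O((1+\delta)kL^2D^{-3})$ rounds, and these contributions sum to $O((1+\delta)kL^2\varepsilon^{-3})$. There are $O(\log(2+\Delta_0))$ values $D\ge1$, and each contributes $O((1+\delta)kL^2)$. □

**Proof of Theorem 3.** Let $\beta=1+\varepsilon/3$, so that $\beta^2\le1+\varepsilon$. For $j\ge1$, put
$$\mu_j=\beta^{j+1}\lambda^*,\qquad S_j=\{h:\omega_h>j\ln\beta\}.$$
For $g,h\notin S_j$,
$$A_{gh}=e^{(\omega_g+\omega_h)/2}M(y)_{gh}\le\beta^jM(y)_{gh}.$$
So deleting $S_j$ from $A$ leaves spectral radius at most $\beta^j\lambda^*=\mu_j/\beta$.

The intervals $(\mu_j,\beta\mu_j]$ cover $(\beta^2\lambda^*,\infty)$, and $\sum_{j\ge1}|S_j|\le\delta k/\ln\beta$. By Lemma 5,
$$R(k,1+\varepsilon)\le\frac{\beta^2(\beta+1)}{(\beta-1)\ln\beta}\cdot\frac{\delta k}{1-q}\le\frac{50(1+\delta)k}{\varepsilon^2},$$
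using $\beta\le4/3$ and $\ln\beta\ge\varepsilon/4$. □

**Proof of Corollary 1.** By Kingman's theorem [7], $\ln\lambda(m)$ is convex in $m$. Hence, for $0<\kappa\le1$,
$$\Delta':=\ln\frac{\lambda_A}{\mathrm{OPT}(\kappa k)}\ge\kappa\Delta_0 .$$
For symmetric $A$, apply Theorem 3 with $\varepsilon=1$ to the budget $\kappa k$, where $\kappa=1/(50(1+\delta))$.

For general $A$, we show that $\lambda\le2\lambda_Ae^{-\Delta'/3}$ after $k$ rounds, which gives the claim with $\gamma=\kappa/3$. If $\Delta'\le2$, this already holds at $m=0$. Otherwise apply Lemma 4 to the budget $\kappa k$ with $D=2\Delta'/3>1$. The gap to this benchmark starts below $2D$, so it falls below $D$ within $O(\kappa k\log^2(2k))$ rounds. This is at most $k$ for a suitable $\kappa=\Omega(1/\log^2(2k))$. At that point $\lambda<\lambda_Ae^{-\Delta'/3}$. □

**Proof of Corollary 2.** Apply Lemma 5 with $q=0$, $\beta=1+\varepsilon$, the given set of $k$ nodes, and $\mu=\beta^jT$ for $j\ge1$. At most $\log_\beta(\lambda_A/T)$ of these values of $\mu$ lie below $\lambda_A$. Each accounts for at most $12k/\varepsilon$ deletions. □

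## D Proofs from Section 6

**Proof of Theorem 4.** For a large integer $J$, put
$$n_j=J+j,\qquad L_j=4^jJ,\qquad w=\tfrac12L_{J+1}\ln\alpha,\qquad\theta_j=2w/L_j .$$
Then $\theta_{J+1}=\ln\alpha$. Take $J$ large enough that $w\ge\ln(2J)$.

*The network.* There are layers $V_1,\dots,V_J$ with $|V_j|=n_j$.

- For $j<J$, every node of $V_j$ has an edge of weight $1/n_{j+1}$ to every node of $V_{j+1}$.
- For every $j\le J$, $g\in V_J$ and $h\in V_j$, there is a directed path from $g$ to $h$ with its own interior nodes. It has $L_j-(J-j)$ edges, whose weights multiply to $e^w/n_j$.

This digraph is strongly connected. Dividing all weights by the largest one puts them in $(0,1]$, and changes neither the run nor any ratio of eigenvalues. We work with the unscaled weights.

*Centralities.* Suppose no interior path node holds an antidote. Let $\theta=\ln\lambda$, and let $Y_l$ be the average of $q^{m_h}$ over $h\in V_l$. The right Perron vector is constant on each layer, and the eigenvalue equation is
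$$\sum_{j=1}^J\phi_j=1,\qquad\text{where }\phi_j=e^{w-L_j\theta}\prod_{l\ge j}Y_l .\tag{5}$$
From $V_J$, the chain $P$ takes a path to $V_j$ with probability $\phi_j$ and then visits $V_j,\dots,V_J$ once each. Within $V_l$ it visits $h$ with probability $q^{m_h}/(n_lY_l)$.

Rescale $\pi$ to have total mass $1$ on $V_J$. Then $V_l$ has mass $Q_l=\sum_{j\le l}\phi_j$, shared in proportion to $q^{m_h}$. An interior path node has strictly less mass than the first node of its path. By induction, interior path nodes are never chosen.

*Layers are treated late.* Consider the round in which a layer $V_l$ with $l\ge2$ receives its first antidote. Each of its nodes has mass $Q_l/n_l$, and this is the largest mass of any node. Comparing with the average masses in $V_{l-1}$ and $V_J$ gives
$$\frac{Q_l}{n_l}\ge\frac{Q_{l-1}}{n_l-1}\qquad\text{and}\qquad\frac{Q_l}{n_l}\ge\frac1{2J}.$$
Hence $\phi_l=Q_l-Q_{l-1}\ge Q_l/n_l\ge1/(2J)$. Since $\phi_l\le e^{w-L_l\theta}$, this round starts with
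$$\theta\le\frac{w+\ln(2J)}{L_l}\le\theta_l .$$

*Every layer is paid for.* Fix $j\le J$ and consider the first state with $\theta\le\theta_{j+1}$. All earlier rounds started with $\theta>\theta_{j+1}$, so the layers after $V_j$ are untreated. Then $\phi_j\le1$ gives
$$Y_j\le e^{L_j\theta_{j+1}-w}=e^{-w/2}.$$
By Jensen's inequality, $V_j$ holds at least $n_jw/(2\delta)$ antidotes. Summing over $j$, SMART-ALLOC spends at least $J^2w/(2\delta)$ antidotes to reach $\lambda\le\alpha$.

*The benchmark.* Give $\lceil(w+\ln J)/\delta\rceil$ antidotes to every node of $V_J$. This uses $k=2J\lceil(w+\ln J)/\delta\rceil$ antidotes and makes $Y_J\le e^{-w}/J$. By (5), the resulting eigenvalue is at most $1$.

For large $J$ we have $J^2w/(2\delta)\ge Jk/5$ and $\log k=\Theta(J)$, which proves the theorem. □

**Proof of Proposition 1.** Call the center $0$. Then
$$\lambda^2=q^{m_0}\sum_{h\ne0}q^{m_h}.$$
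The center has $\pi_0=1/2$, and the leaves share the other half in proportion to $q^{m_h}$. A chosen leaf is always a least-treated leaf, so the counts on the leaves differ by at most one. Every leaf therefore has $\pi_h\ge q/(2r)$.

Before each of the $r$ choices in a round, some leaf has not yet been chosen in that round. So the center is chosen only if $q^{b_0}\ge q/r$, and it receives at most $2+\log_{1/q}r$ antidotes per round. After $t$ rounds each leaf holds at most $t$ antidotes. Thus
$$\lambda^2\ge r\,q^{\,t(3+\log_{1/q}r)} .$$
Placing $k$ antidotes at the center gives $\lambda^2=rq^k$. Coming within a factor $2$ of this eigenvalue requires
$$t\,(3+\log_{1/q}r)\ge k-\log_{1/q}4,$$
so $tr=\Omega(kr/\log r)$ for large $k$. □
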